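\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ltr}{\lambda_{\mathsf{tr}}}
\newcommand{\xs}{x_\star}
\newcommand{\xtr}{x_\star^{\mathsf{tr}}}
\newcommand{\Rc}{R_{\mathsf{cr}}}
\newcommand{\tgrow}{\tau_{\mathrm{grow}}}
\newcommand{\tconv}{\tau_{\mathrm{converge}}}

\title{A Short Analysis of Gradient Descent for\\ Nonconvex Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Carmon and Duchi that bounds the time gradient descent takes to globally minimize a cubic-regularized indefinite quadratic. The proof is the textbook argument for convex functions with one addition. The factor by which a step can expand the squared distance to the solution also multiplies one coordinate of the iterate, so the product of these factors stays bounded. The linear and sublinear rates then follow from a single recursion. We obtain the theorem with its original logarithmic terms, a better constant, and weaker conditions on the step size and initial point. The same idea gives a global rate for projected gradient descent on the trust-region problem.
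\end{abstract}

\section{Introduction}

Let $A\in\R^{d\times d}$ be symmetric, with eigenvalues of either sign, and let $b\in\R^d$ and $\rho>0$. We study the problem
\begin{equation}\tag{P.cu}\label{eq:cubic}
\mathop{\rm minimize}_{x\in\R^d}\quad f(x):=\frac12x^TAx+b^Tx+\frac\rho3\|x\|^3,
\end{equation}
whose solution is the step of the cubic-regularized Newton method \cite{Gr,NP,CGT11}. When $A$ is available only through matrix-vector products, a natural solver is gradient descent,
\begin{equation}\label{eq:gd}
x_{t+1}=x_t-\eta\nabla f(x_t)=(I-\eta A-\eta\rho\|x_t\|I)x_t-\eta b .
\end{equation}
The function $f$ can have saddle points and a suboptimal local minimum. Carmon and Duchi \cite[Theorem~3.1]{CD20} nevertheless prove that \eqref{eq:gd} comes within $\eps$ of the global minimum in order $\min\{\kappa,1/\eps\}\log(1/\eps)$ steps, where $\kappa$ is a condition number. They require a suitable step size and initial point, and that $b$ is not orthogonal to a bottom eigenvector of $A$. This is their main theorem on gradient descent, and our purpose is to prove it simply. Their guarantees for Krylov subspace methods are separate results, which we do not revisit.

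\subsection{Outline of the proof and our contribution}

Let $\xs$ minimize $f$, and let $v$ be a unit eigenvector for the least eigenvalue $\lmin$ of $A$. The proof centers on the multiplier
\[
m_t:=1-\eta(\lmin+\rho\|x_t\|),
\]
which appears in two places:
\begin{align*}
\|x_{t+1}-\xs\|^2&\le m_t\|x_t-\xs\|^2-2\eta\,[f(x_{t+1})-f(\xs)],\\
v^Tx_{t+1}&=m_t\,v^Tx_t-\eta\,v^Tb .
\end{align*}
The first line is the usual one-step estimate for gradient descent, and nonconvexity enters it only by allowing $m_t>1$. By the second line, a large product $m_0\cdots m_{t-1}$ forces $\|x_t\|$ to be large, which in turn forces $m_t\le1$. The total expansion is therefore bounded, and the convex argument goes through.

This yields Theorem~\ref{thm:main}, which contains \cite[Theorem~3.1]{CD20} with all of its constants. Its proof uses no outside results. As a by-product, Theorem~\ref{thm:tr} gives an explicit rate for the trust-region problem, for which \cite{CD20} establishes only asymptotic convergence of gradient descent.

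\subsection{Prior work}

The theorem first appeared in \cite{CD19}. The proofs in \cite{CD19,CD20} are essentially the same, and we know of no other. They show that $\|x_t\|$ is nondecreasing, divide the trajectory into a growth phase and a contraction phase, and obtain the sublinear rate by splitting the spectrum of $A$. We need none of these steps; Section~\ref{sec:compare} makes a detailed comparison.

We do keep several ingredients of those papers, and we reprove them here. They are the bounds on $\|\xs\|$ in Section~\ref{sec:bounds}, the case $x=\xs$ of identity \eqref{eq:identity}, and the idea of following the scalar recursion for $v^Tx_t$ in the half-space $(v^Tb)(v^Tx)\le0$. Our one-step estimates follow a standard pattern from convex optimization \cite{Ne,BT}. What we add is the observation that the same multiplier governs both recursions, and the resulting bound on its products (Lemma~\ref{lem:product}).

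\subsection{Related and subsequent work}

Tripuraneni et al.\ \cite{TSJRJ} use the Carmon--Duchi guarantee inside a stochastic cubic-regularized method. Jiang, Zhou and Zhou \cite{JZZ} solve \eqref{eq:cubic} through a convex reformulation that requires an eigenvalue computation, and Berg Thomsen and Doikov \cite{BD} analyze gradient methods for regularized convex quadratics. For the trust-region problem, Beck and Vaisbourd \cite{BV} prove that properly initialized projected gradient descent converges to a global solution, and Jiang and Li \cite{JL} give local rates. Song, Xia and Zheng \cite{SXZ} obtain convergence from almost every initial point after reformulating the problem.

\subsection{Paper organization}

Section~\ref{sec:prelim} collects elementary facts about $f$, and Section~\ref{sec:gd} proves the theorem. Section~\ref{sec:discussion} compares the two proofs and states the trust-region extension, which we prove in Appendix~\ref{app:tr}.

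\section{Preliminaries and problem structure}\label{sec:prelim}

\paragraph{Notation.}
Norms are Euclidean, and $\beta$ is any upper bound on the operator norm of $A$. We write $w^{(1)}=v^Tw$ and assume throughout that $b^{(1)}\ne0$. Since $f$ is coercive it has a global minimizer $\xs$, and we set
\[
s:=\|\xs\|,\qquad \gamma:=\max\{-\lmin,0\},\qquad \mu:=\lmin+\rho s,\qquad L:=\beta+2\rho s .
\]
As in \cite{CD20}, the radius $R_\rho$ and the Cauchy radius $\Rc$ are the positive solutions of
\[
\rho R_\rho^2-\beta R_\rho=\|b\|
\qquad\text{and}\qquad
\rho\Rc^2+\frac{b^TAb}{\|b\|^2}\Rc=\|b\| .
\]

\subsection{Bounds on the objective}

The following inequality stands in for both convexity and smoothness. The coefficient in its lower bound depends on $x$ alone, however far away $y$ is.

\begin{lemma}\label{lem:taylor}
For all $x,y\in\R^d$,
\[
\frac{\lmin+\rho\|x\|}{2}\|y-x\|^2
\le f(y)-f(x)-\nabla f(x)^T(y-x)
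\le\frac{\beta+\frac43\rho\|x\|+\frac23\rho\|y\|}{2}\|y-x\|^2 .
\]
\end{lemma}

\begin{proof}
Substituting $\nabla f(x)=Ax+b+\rho\|x\|x$ and $2x^T(y-x)=\|y\|^2-\|x\|^2-\|y-x\|^2$ shows that the middle expression equals
\begin{equation}\label{eq:identity}
\frac12(y-x)^T(A+\rho\|x\|I)(y-x)+\frac\rho6(\|y\|-\|x\|)^2(\|x\|+2\|y\|).
\end{equation}
Now use $\lmin I\preceq A\preceq\beta I$ and $0\le(\|y\|-\|x\|)^2\le\|y-x\|^2$.
\end{proof}

\subsection{Bounds on the solution}\label{sec:bounds}

The next facts are known \cite[Section~2]{CD20}. We use part (ii) only to check that our assumptions cover the initial points allowed in \cite{CD20}.

\begin{lemma}\label{lem:solution}
\emph{(i)} We have $\mu>0$ and $\gamma/\rho<s\le R_\rho$.
\emph{(ii)} If $x=-rb/\|b\|$ with $0\le r\le\Rc$, then $b^{(1)}x^{(1)}\le0$, $\|x\|\le s$ and $f(x)\le0$.
\end{lemma}

\begin{proof}
(i) Reflecting $\xs$ across $v^\perp$ changes $f$ by $-2b^{(1)}\xs^{(1)}$, so $b^{(1)}\xs^{(1)}\le0$. Stationarity gives $(A+\rho sI)\xs=-b$, and in particular $\mu\xs^{(1)}=-b^{(1)}\neq0$. Hence $s>0$ and $\mu>0$, which means $\rho s>\gamma$. Stationarity also gives $\rho s^2-\beta s\le\|b\|$, so $s\le R_\rho$.

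(ii) The sign condition is clear. Let $h(r)=\frac12\|b\|r+\frac\rho6r^3$, and note that for every $y$,
\[
f(y)=\tfrac12y^T\nabla f(y)+\tfrac12b^Ty-\tfrac\rho6\|y\|^3 .
\]
The definition of $\Rc$ gives $x^T\nabla f(x)\le0$, while $\nabla f(\xs)=0$. Thus $-h(s)\le f(\xs)\le f(x)\le-h(r)\le0$, and $r\le s$ because $h$ is strictly increasing.
\end{proof}

\section{Gradient descent for the cubic-regularized problem}\label{sec:gd}

We analyze the iteration \eqref{eq:gd} under two assumptions.

\begin{assumption}\label{as:init}
The initial point satisfies $b^{(1)}x_0^{(1)}\le0$, $\|x_0\|\le s$ and $f(x_0)\le0$.
\end{assumption}

\begin{assumption}\label{as:step}
The step size satisfies $0<\eta\le1/(\beta+2\rho R_\rho)$.
\end{assumption}

\noindent
Carmon and Duchi take $x_0=-rb/\|b\|$ with $0\le r\le\Rc$, and $0<\eta\le1/(4(\beta+\rho R_\rho))$. These choices satisfy both assumptions, the first by Lemma~\ref{lem:solution}(ii). Throughout the section we write
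\[
\Delta_t:=f(x_t)-f(\xs),\qquad D_t:=\|x_t-\xs\|^2,\qquad P_t:=m_0m_1\cdots m_{t-1},
\]
where $m_t=1-\eta(\lmin+\rho\|x_t\|)$ and $P_0=1$.

\subsection{Iterate structure}

We first record the effect of one step.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:init} and~\ref{as:step}, for every $t\ge0$ we have $0\le m_t\le1+\eta\gamma\le2$, $\Delta_{t+1}\le\Delta_t$, and
\begin{equation}\label{eq:step}
D_{t+1}+2\eta\Delta_{t+1}\le m_tD_t .
\end{equation}
\end{lemma}

\begin{proof}
The iterates stay in the ball of radius $R_\rho$. Indeed $\|x_0\|\le s\le R_\rho$, and if $r=\|x_t\|\le R_\rho$ then
\[
\|x_{t+1}\|\le(1-\eta\rho r)r+\eta\beta r+\eta\|b\| .
\]
By Assumption~\ref{as:step} the right side is nondecreasing in $r\in[0,R_\rho]$, and it equals $R_\rho$ at $r=R_\rho$. The bounds on $m_t$ now follow from $-\beta\le-\gamma\le\lmin\le\beta$ and Assumption~\ref{as:step}.

Apply Lemma~\ref{lem:taylor} at $x=x_t$, taking $y=x_{t+1}$ in the upper bound and $y=\xs$ in the lower bound. Since $\eta(\beta+2\rho R_\rho)\le1$, this gives
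\[
\frac\eta2\|\nabla f(x_t)\|^2\le\Delta_t-\Delta_{t+1}
\qquad\text{and}\qquad
\nabla f(x_t)^T(x_t-\xs)\ge\Delta_t+\frac{\lmin+\rho\|x_t\|}{2}D_t .
\]
The first inequality shows that $\Delta_{t+1}\le\Delta_t$. Inserting both into
\[
D_{t+1}=D_t-2\eta\nabla f(x_t)^T(x_t-\xs)+\eta^2\|\nabla f(x_t)\|^2
\]
gives \eqref{eq:step}.
\end{proof}

The next lemma accounts for all of the nonconvexity.

\begin{lemma}\label{lem:product}
Under Assumptions~\ref{as:init} and~\ref{as:step}, for every $t\ge0$,
\[
P_t\le2\Big(1+\frac{\gamma^2}{\rho|b^{(1)}|}\Big)\qquad\text{and}\qquad D_t\le8s^2 .
\]
\end{lemma}

\begin{proof}
Let $u_t=-x_t^{(1)}/b^{(1)}$, so that $u_0\ge0$ and $u_{t+1}=m_tu_t+\eta$ by \eqref{eq:gd}. Then
\begin{equation}\label{eq:key}
P_t\le1+\gamma u_t\quad\text{for all }t .
\end{equation}
This holds at $t=0$, and if it holds at $t$ then $0\le m_t\le1+\eta\gamma$ gives
\[
P_{t+1}\le m_t+\gamma m_tu_t\le1+\gamma(\eta+m_tu_t)=1+\gamma u_{t+1}.
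\]

We prove the lemma by a second induction, starting from $P_0=1$ and $D_0\le4s^2$. We have $P_{t+1}=m_tP_t$, and $D_{t+1}\le m_tD_t$ by \eqref{eq:step}. If $m_t\le1$, neither quantity increases. If $m_t>1$, then $\|x_t\|<\gamma/\rho<s$. In that case $D_t\le4s^2$, and \eqref{eq:key} gives $P_t\le1+\gamma^2/(\rho|b^{(1)}|)$. Since $m_t\le2$, both claimed bounds hold at $t+1$.
\end{proof}

\subsection{Convergence rate guarantee}

\begin{theorem}\label{thm:main}
Suppose that $b^{(1)}\ne0$ and that $x_0$ and $\eta$ satisfy Assumptions~\ref{as:init} and~\ref{as:step}. For $\eps>0$, put
\[
\tgrow=6\log\Big(1+\frac{\gamma^2}{4\rho|b^{(1)}|}\Big),\qquad
\tconv(\eps)=6\log\frac{(\beta+2\rho\|\xs\|)\|\xs\|^2}{\eps}.
\]
Then $f(x_t)\le f(\xs)+\eps$ for every integer $t\ge0$ with
\begin{equation}\label{eq:time}
t\ge\frac{\tgrow+\tconv(\eps)}{\eta}\,
\min\Big\{\frac1{\rho\|\xs\|+\lmin},\ \frac{4\|\xs\|^2}{\eps}\Big\}.
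\end{equation}
\end{theorem}

\noindent
Theorem~3.1 of \cite{CD20} is this statement with $10\|\xs\|^2$ in place of $4\|\xs\|^2$, under the more restrictive choices of $x_0$ and $\eta$ described above.

\begin{proof}
We suppose that $\Delta_t>\eps$ and show that \eqref{eq:time} fails. Set
\[
\nu=\max\Big\{\mu,\frac{\eps}{4s^2}\Big\},\qquad G=\frac{\gamma^2}{4\rho|b^{(1)}|},\qquad E=\frac{Ls^2}{\eps}.
\]
Lemma~\ref{lem:product} gives $\|x_k\|\le(1+\sqrt8)s\le4s$ for all $k$. Lemma~\ref{lem:taylor} at $x=\xs$, with $y=x_k$ and with $y=0$, therefore yields
\begin{equation}\label{eq:sandwich}
\frac\mu2D_k\le\Delta_k\le LD_k
\qquad\text{and}\qquad
\Delta_0\le f(0)-f(\xs)\le\frac12Ls^2 .
\end{equation}
As $\eps<\Delta_t\le\Delta_0$, we have $E>2$, and hence $\eta\nu\le\eta L\le1$.

For $k\le t$ we have both $2\Delta_k\ge\mu D_k$ and $2\Delta_k>2\eps\ge\frac{\eps}{4s^2}D_k$, so $2\Delta_k\ge\nu D_k$. Thus \eqref{eq:step} becomes
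\[
(1+\eta\nu)D_{k+1}\le m_kD_k\qquad(0\le k<t),
\]
and iterating gives $(1+\eta\nu)^tD_t\le P_tD_0$. Here $D_t>\eps/L$ by \eqref{eq:sandwich}, $P_t\le2(1+4G)$ by Lemma~\ref{lem:product}, and $D_0\le4s^2$. Consequently
\[
(1+\eta\nu)^t<8(1+4G)E\le(1+G)^4E^4 .
\]
Take logarithms and use $\log(1+z)\ge z\log2\ge\frac23z$ for $z\in[0,1]$. The result is $\eta\nu t<\tgrow+\tconv(\eps)$, which is the negation of \eqref{eq:time}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison of the two proofs}\label{sec:compare}

The proof in \cite{CD20} rests on nine lemmas (3.1, 3.2, B.1, B.2 and C.1--C.5) and an asymptotic convergence result. It has three main components.

The first is that $\|x_t\|$ is nondecreasing and at most $\|\xs\|$. Establishing this takes an ordering argument across all eigencoordinates, a second-order expansion of $x_t^T\nabla f(x_t)$, and a passage to the limit. Monotonicity serves to keep the iterates in a region of contraction once they arrive there. Our bound on $P_t$ holds regardless of when the expanding steps occur, so we need no such guarantee.

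The second is the separate analysis of a growth phase and a contraction phase. We use one recursion from $t=0$ onward, and $\tgrow$ arises from the logarithm of the bound on $P_t$.

The third is a further contraction estimate, with error terms, on a spectral subspace that depends on $\eps$; this gives the sublinear rate. We keep the term $2\eta\Delta_{t+1}$ in \eqref{eq:step}, after which the sublinear rate comes from the second entry in the definition of $\nu$.

The longer proof does say more about the trajectory. We recover neither the monotonicity of $\|x_t\|$ nor the additional eigengap-dependent rate in \cite{CD19}. Neither is part of \cite[Theorem~3.1]{CD20}.

\subsection{Comparison with the power method}

The classical analysis of the power method \cite{GV} divides the error by the coordinate along the target eigenvector, so that the unknown normalizing factors cancel. The same cancellation underlies our proof. For $t\ge1$ we have $u_t>0$ and $u_{t+1}\ge m_tu_t$, so \eqref{eq:step} and $2\Delta_{t+1}\ge\mu D_{t+1}$ give
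\[
\frac{\|x_{t+1}-\xs\|^2}{|x_{t+1}^{(1)}|}\le\frac1{1+\eta\mu}\cdot\frac{\|x_t-\xs\|^2}{|x_t^{(1)}|}.
\]
This ratio is an increasing function of the hyperbolic distance from $x_t$ to $\xs$ in the half-space $\{b^{(1)}x^{(1)}<0\}$. In that geometry each of these steps moves toward the solution.

\subsection{An additional result for the trust-region problem}

Let $\xtr$ minimize $q(x)=\frac12x^TAx+b^Tx$ over the ball $\|x\|\le R$, where $R>0$. The standard optimality conditions \cite[Ch.~7]{CGT00} provide $\ltr\ge\gamma$ such that
\begin{equation}\label{eq:kkt}
(A+\ltr I)\xtr=-b\qquad\text{and}\qquad\ltr(R-\|\xtr\|)=0 .
\end{equation}
Projected gradient descent is the iteration
\begin{equation}\label{eq:pgd}
x_{t+1}=\frac{x_t-\eta\nabla q(x_t)}{c_t},\qquad
c_t=\max\Big\{1,\frac{\|x_t-\eta\nabla q(x_t)\|}{R}\Big\}.
\end{equation}
Carmon and Duchi point out that their rate analysis does not readily carry over to this setting \cite[Section~7.3]{CD20}. The argument above does, as we show in Appendix~\ref{app:tr}.

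\begin{theorem}\label{thm:tr}
Suppose that $b^{(1)}\ne0$, $0<\eta\le1/\beta$, $\|x_0\|\le R$ and $b^{(1)}x_0^{(1)}\le0$. For $\eps>0$, put $\nu=\max\{\lmin+\ltr,\ \eps/(2R^2)\}$. Then the iterates \eqref{eq:pgd} satisfy $q(x_{t+1})\le q(\xtr)+\eps$ for every integer $t\ge0$ with
\[
t\ge\frac{1}{\log(1+\eta\nu/2)}\Big[\log\Big(1+\frac{\gamma R}{|b^{(1)}|}\Big)+\log\frac{4R^2}{\eta\eps}\Big].
\]
\end{theorem}

\appendix

\section{Proof of Theorem~\ref{thm:tr}}\label{app:tr}

In this appendix $\Delta_t=q(x_t)-q(\xtr)$, $D_t=\|x_t-\xtr\|^2\le4R^2$, $a=1+\eta\gamma\in[1,2]$, and $m_t=a/c_t$.

\paragraph{One step.}
The model $M(y)=q(x_t)+\nabla q(x_t)^T(y-x_t)+\frac1{2\eta}\|y-x_t\|^2$ satisfies
\[
q(y)\le M(y)\le q(y)+\frac a{2\eta}\|y-x_t\|^2 .
\]
The quadratic $M(y)+\frac{c_t-1}{2\eta}(\|y\|^2-R^2)$ has Hessian $(c_t/\eta)I$ and is minimized at $x_{t+1}$. Its second term vanishes at $x_{t+1}$ and is nonpositive on the ball. Hence, for $\|y\|\le R$,
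\[
q(x_{t+1})+\frac{c_t}{2\eta}\|y-x_{t+1}\|^2\le q(y)+\frac a{2\eta}\|y-x_t\|^2 .
\]
Taking $y=x_t$ gives $\Delta_{t+1}\le\Delta_t$, and taking $y=\xtr$ gives
\begin{equation}\label{eq:trstep}
c_tD_{t+1}+2\eta\Delta_{t+1}\le aD_t .
\end{equation}

\paragraph{The product of the multipliers.}
With $u_t=-x_t^{(1)}/b^{(1)}$ we have $c_tu_{t+1}=(1-\eta\lmin)u_t+\eta$. Because $\gamma(1-\eta\lmin)=\gamma a$ and $c_t\ge1$,
\[
c_t(1+\gamma u_{t+1})=c_t+\eta\gamma+a\gamma u_t\ge a(1+\gamma u_t).
\]
Since $u_0\ge0$, it follows that $m_0\cdots m_{t-1}\le1+\gamma u_t\le K:=1+\gamma R/|b^{(1)}|$.

\paragraph{The rate.}
Suppose that $\Delta_{t+1}>\eps$. By \eqref{eq:kkt},
\[
2\Delta_k=(x_k-\xtr)^T(A+\ltr I)(x_k-\xtr)+\ltr(R^2-\|x_k\|^2)\ge(\lmin+\ltr)D_k .
\]
For $k\le t$ we also have $2\Delta_k>2\eps\ge\eps D_k/(2R^2)$, so $2\Delta_k\ge\nu D_k$. Thus \eqref{eq:trstep} gives $(c_k+\eta\nu)D_{k+1}\le aD_k$ for $k<t$. Let $\theta=a/(a+\eta\nu)\in(0,1)$. By the weighted AM--GM inequality,
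\[
\frac{c_k+\eta\nu}{a+\eta\nu}=\frac{\theta}{m_k}+(1-\theta)\ge m_k^{-\theta},
\qquad\text{so}\qquad D_{k+1}\le\theta\,m_k^\theta D_k .
\]
Iterating gives $D_t\le\theta^tK^\theta D_0\le4R^2K(1+\eta\nu/2)^{-t}$. On the other hand, \eqref{eq:trstep} and $a\le2$ give $D_t\ge\eta\Delta_{t+1}>\eta\eps$. Therefore $(1+\eta\nu/2)^t<4R^2K/(\eta\eps)$, so $t$ is below the threshold in the theorem. \qed

\end{document}
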